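\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vbe}{\bm\beta}
\newcommand{\vth}{\bm\theta}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A minimum principle for scale-invariant losses\\ in Gaussian phase retrieval}
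\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many phase retrieval algorithms, including the perturbed amplitude flow of Gao, Sun, Wang and Xu, minimize a loss of the form $\sum_j b_j^q\varphi(|\va_j^*\vz|/b_j)$. We show that for real or complex Gaussian measurements the expectation of such a loss solves an elliptic equation away from the span of the signal, and so obeys a minimum principle. This reduces the global landscape to that of the scalar function $\varphi$. If $\varphi$ is continuous, has a single well and grows at most like $\rho^q$, the population loss has no spurious local minimum. Neither convexity nor smoothness is needed, and the result holds for positive semidefinite matrices of any rank $r$, factored with any $p\ge r$ columns. For $q=2$ and smooth $\varphi$ with quadratic growth and nondegenerate critical points, we obtain a classification: with high probability, the empirical loss from $m\ge Cn$ measurements has no spurious local minimum if and only if $\varphi$ has none. The constant $C$ depends on $\varphi$, on $p$ and on the condition number of the signal. We also treat multiplicative noise. Finally, for bias-free ReLU networks of any depth, Gaussian inputs and a homogeneous target, we prove that every local minimum of the population square loss ignores all irrelevant input directions.
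\end{abstract}

\section{Introduction}

\subsection{Problem Setup and Related Work}

\IEEEPARstart{P}{hase} retrieval asks for a vector $\vx\in\HH^n$, where $\HH=\R$ or $\C$, given the magnitudes $b_j=|\va_j^*\vx|$, $j=1,\dots,m$. We include the version of rank $r$, in which
\[
b_j=\|X^*\va_j\|,\qquad X\in\HH^{n\times r},
\]
and the goal is to find $XX^*$.

Since the Wirtinger flow \cite{WF}, much effort has gone into the design of gradient methods for this problem. Several of the most successful have the form
\begin{equation}\label{flow}
\vz_{k+1}=\vz_k-\frac{\mu}{m}\sum_{j=1}^m w\Big(\frac{|\va_j^*\vz_k|}{b_j}\Big)\va_j\va_j^*\vz_k .
\end{equation}
The amplitude flow \cite{RWF} takes $w(\rho)=1-1/\rho$. The truncated amplitude flow \cite{TAF} sets this weight to zero for small $\rho$, and the reweighted amplitude flow (RAF) \cite{RAF} damps it. Gao, Sun, Wang and Xu \cite{PAF} proposed the perturbed amplitude flow (PAF), which is gradient descent on
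\begin{equation}\label{paf}
\frac1m\sum_{j=1}^m\Big(\sqrt{|\va_j^*\vz|^2+\alpha b_j^2}-\sqrt{1+\alpha}\,b_j\Big)^2 .
\end{equation}
For $0.37\le\alpha\le29$ they proved linear convergence from a spectral initial point, in both fields, with $\mathcal O(n)$ Gaussian measurements. Their perturbation is proportional to $b_j$, so PAF also has the form \eqref{flow}.

Global landscapes have been analyzed one loss at a time. The intensity loss has no spurious local minima with $\mathcal O(n\log^3n)$ measurements \cite{SQW}, later reduced to $\mathcal O(n\log n)$ \cite{CHLW3}. For real signals the order $\mathcal O(n)$ was reached by specially designed losses in \cite{LCW,CHLW1,CHLW2}, through explicit estimates for each design. McRae \cite{McRae} developed tools for losses that are convex in $ZZ^*$, and obtained optimal guarantees for the amplitude loss when the factor $Z$ has extra columns; see also \cite{McRae2}. The population landscape of the $\ell_1$ intensity loss is described in \cite{DDP,WDJ}.

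These results leave open which choices of $w$ lead to a benign landscape, and why so many different choices do. We answer both questions for smooth nondegenerate losses.

\subsection{Our Contribution: A Minimum Principle}

The iteration \eqref{flow} is gradient descent on the case $q=2$, $p=r=1$ of
\begin{equation}\label{model}
f(Z)=\frac1m\sum_{j=1}^m b_j^q\,\varphi\Big(\frac{\|Z^*\va_j\|}{b_j}\Big),\qquad Z\in\HH^{n\times p},
\end{equation}
with $\varphi'(\rho)=\rho w(\rho)$. We call $\varphi$ the \emph{profile}. The loss is \emph{scale invariant}: multiplying $\va_j$ by $t>0$ multiplies the $j$th term by $t^q$. We show that this symmetry forces the expected loss to satisfy an elliptic equation off the range of $X$. For Gaussian measurements it has the following consequences.

\begin{enumerate}
\item For every continuous single-well profile of growth at most $\rho^q$ and all $p\ge r$, the population loss has no spurious local minimum (Theorem \ref{thm:pop}). The profile may be nonconvex, bounded or nondifferentiable.
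\item For $q=2$, smooth nondegenerate profiles of quadratic growth, and $m\ge Cn$, with high probability $f$ has no spurious local minimum if and only if $\varphi$ has none (Theorem \ref{thm:main}). Within this class only the sign of $w$ matters. The theorem covers PAF for every $\alpha>0$ and RAF, in both fields and without extra columns.
\item At $p=r$ the benign landscape persists under multiplicative noise, provided the noise-averaged profile has a single nondegenerate well (Theorem \ref{thm:noise}). For PAF and RAF this holds for every law of positive gains. The minimizer is found with $\mathcal O(\log n+\log(1/\varepsilon))$ gradients and Hessian--vector products.
\item For bias-free ReLU networks and homogeneous targets, every local minimum of the population square loss depends only on the relevant input directions (Corollary \ref{cor:relu}).
\end{enumerate}

Section \ref{sec:counter} shows that scale invariance cannot be dropped. Our constants come from compactness. They are independent of $n$, but depend on the profile, on $p$, on the condition number of $X$ and on the noise law. We do not claim optimal dependence on the rank. For nonsmooth profiles we exclude empirical minima only at a fixed scale; population results need not transfer exactly in that case \cite{WDJ}.

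The ratio of two independent real Gaussians is Cauchy distributed, and its link with the Poisson kernel is classical \cite{McC}. The equation that we obtain is Weinstein's \cite{Wein}, also known from the extension problem of Caffarelli and Silvestre \cite{CS}. The passage from population to empirical loss follows the strategy of \cite{MBM}. The closest idea known to us is that of Tsikouras et al.\ \cite{TPMT}. They use second-order optimality in a \emph{trainable bias}, with a small weight decay, to remove irrelevant directions from smooth networks. An earlier result of this kind \cite{MH} needs strong weight decay. Phase retrieval has no bias to train, and in our argument scale invariance takes its place.

\subsection{Notations}

Let $d=1$ if $\HH=\R$ and $d=2$ if $\HH=\C$. The vectors $\va,\va_1,\dots,\va_m$ are independent standard Gaussian vectors in $\HH^n$ with $\E\va\va^*=I$, circularly symmetric if $\HH=\C$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. Derivatives refer to the real inner product $\Re\tr(A^*B)$, and $D^2f(Z)[\Delta]$ is the Hessian quadratic form. A point is \emph{second-order critical} if the gradient vanishes and the Hessian is positive semidefinite. We put $\dist(Z,Z')=\min_O\|ZO-Z'\|$, over orthogonal or unitary $O$. The set $\mathcal X_\kappa$ consists of the $X\in\HH^{n\times r}$ with $\|X\|_\op=1$ and $r$th singular value at least $1/\kappa$.

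For fixed $X\neq0$ all $b_j$ are positive almost surely. In statements that are uniform in $X$, where always $q=2$, a term of \eqref{model} with $b_j=0$ is read as a fixed nonnegative multiple of $\|Z^*\va_j\|^2$.

Each expectation in the finite-sample arguments involves $\va$ only through a bounded number of columns. By unitary invariance it can be evaluated in a space of bounded dimension. Constants obtained ``by compactness'' are obtained in that space, so they do not depend on $n$.

\section{Landscape of Scale-Invariant Losses}\label{sec:main}

\subsection{Population Landscape}

We begin with a more general loss than \eqref{model}. Let $X\ne0$ and $q\ge0$. Let $\Phi:\HH^r\times\HH^p\to\R$ be a Borel function, bounded on the unit sphere, with
\[
\Phi(t\vv,t\vu)=t^q\Phi(\vv,\vu)\quad(t>0),\qquad\text{and put}\qquad F(Z)=\E\,\Phi(X^*\va,Z^*\va).
\]
Fix $Z$ and a unit vector $\ve$ with $X^*\ve=0$, and put $\vbe=Z^*\ve$. For $\vc\in\ve^\perp$ and $s>0$ define
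\begin{equation}\label{U}
U(\vc,s)=F\big(Z+(\vc+(s-1)\ve)\vbe^*\big).
\end{equation}
Thus $U(0,1)=F(Z)$, and $U(\vc,s)$ is the loss after the irrelevant coordinate $\ve^*\va$ is replaced by $\vc^*\va+s\,\ve^*\va$. The lemmas of this section are proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:pde}
The function $U$ is real analytic on $\ve^\perp\times(0,\infty)$ and satisfies
\begin{equation}\label{pde}
\Delta_{\vc}U+\partial_s^2U-\frac{N-1}{s}\,\partial_sU=0,\qquad N=d(n-1)+q,
\end{equation}
where $\Delta_{\vc}$ is the Laplacian in the real coordinates of $\vc$.
\end{lemma}

\begin{theorem}[Minimum principle]\label{thm:min}
If $Z$ is a local minimizer of $F$, then $U$ is constant for every unit vector $\ve$ with $X^*\ve=0$. In particular, if $F(Z)\to\infty$ as $\|Z\|\to\infty$, every local minimizer satisfies $\ran Z\subseteq\ran X$.
\end{theorem}
\begin{IEEEproof}
The function $U$ has a local minimum at $(0,1)$. Near this point \eqref{pde} is uniformly elliptic, with bounded coefficients and no term of order zero. Hopf's strong minimum principle \cite[Theorem 3.5]{GT} makes $U$ constant on a ball. By analyticity it is constant everywhere. If $\vbe\ne0$, the matrices in \eqref{U} form an unbounded set, which gives the second assertion.
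\end{IEEEproof}

It is useful to record what constancy means as $s\to0$. Put
\begin{equation}\label{psi}
\psi(\vth,t)=\Phi(X^*\vth,Z^*\vth+t\vbe),\qquad \vth\in\ve^\perp,\ \|\vth\|=1,\ t\in\HH .
\end{equation}
Write $\va=R\vth+\xi\ve$, where $R>0$, the uniform unit vector $\vth\in\ve^\perp$ and the Gaussian scalar $\xi$ are independent. Homogeneity gives
\begin{equation}\label{polar}
U(\vc,s)=\E\big[R^q\,\psi(\vth,\vc^*\vth+s\xi/R)\big].
\end{equation}
So if $\psi$ is bounded and continuous in $t$, and $U$ is constant, then
\begin{equation}\label{back}
\int\psi(\vth,\vc^*\vth)\,d\vth\quad\text{does not depend on }\vc .
\end{equation}

We now take $\Phi(\vv,\vu)=\|\vv\|^q\varphi(\|\vu\|/\|\vv\|)$ for $\vv\neq0$, so that $F=\E f$.

\begin{theorem}\label{thm:pop}
Let $q\ge0$ and $p\ge r$. Let $\varphi$ be continuous, strictly decreasing on $[0,1]$ and strictly increasing on $[1,\infty)$, with $|\varphi(\rho)|\le C_0(1+\rho)^q$.
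\begin{enumerate}
\item[(a)] For every $X\ne0$, every local minimizer of $F$ satisfies $ZZ^*=XX^*$.
\item[(b)] Let $q=2$ and $R_0,\varepsilon>0$. There are $C,c>0$, depending on $\varphi,p,R_0,\varepsilon$, such that for $m\ge Cn$ the following holds with probability at least $1-e^{-cm}$. Whenever $\|X\|_\op=1$, $\|Z\|\le R_0$ and $\|ZZ^*-XX^*\|\ge\varepsilon$, some $Z'$ with $\|Z'-Z\|\le\varepsilon$ has $f(Z')\le f(Z)-c$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $Z$ be a local minimizer. Suppose that $\vbe=Z^*\ve\ne0$ for some unit $\ve$ with $X^*\ve=0$. By Theorem \ref{thm:min}, $U$ is constant. If $\varphi$ is unbounded, Fatou's lemma gives $U(0,s)\to\infty$ as $s\to\infty$, a contradiction. If $\varphi$ is bounded, then \eqref{back} and Lemma \ref{lem:radon} show that
\[
t\mapsto\varphi\big(\|Z^*\vth+t\vbe\|/\|X^*\vth\|\big)
\]
is constant for almost every $\vth$. This contradicts the strict monotonicity on $[1,\infty)$. Hence $\ran Z\subseteq\ran X$.

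We may now work inside $\ran X$, whose dimension is at most $p$. There $Z=(ZZ^*)^{1/2}O$ with $OO^*=I$. Consider the continuous path
\[
Z_\tau=\big((1-\tau)ZZ^*+\tau XX^*\big)^{1/2}O,\qquad 0\le\tau\le1 .
\]
If $\rho=\|Z^*\va\|/\|X^*\va\|$, the corresponding ratio for $Z_\tau$ is $((1-\tau)\rho^2+\tau)^{1/2}$. It moves monotonically towards $1$. Therefore $F(Z_\tau)<F(Z)$ for all $\tau>0$, unless $\rho=1$ almost surely. This proves (a).

The function $(X,Z)\mapsto F(Z)-\min_{\|Z'-Z\|\le\varepsilon}F(Z')$ is continuous. By (a) it is positive on the set in (b), so by compactness it is at least some $3c>0$ there. Each term of $f$ is a bounded weight times the quadratic form $\|X^*\va_j\|^2+\|Z^*\va_j\|^2$. Lemma \ref{lem:lln} gives $|f-F|\le c$ for $\|Z\|\le R_0+\varepsilon$, and (b) follows.
\end{IEEEproof}

\begin{remark}
Part (a) also holds for elliptical measurements $\va=R\,\Sigma^{1/2}\vth$, where $\Sigma\succ0$, $\vth$ is uniform on the unit sphere of $\HH^n$, and $R>0$ is independent of $\vth$ with $\E R^q<\infty$. The loss is then a positive multiple of the Gaussian loss at $(\Sigma^{1/2}X,\Sigma^{1/2}Z)$.
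\end{remark}

\subsection{Finite-Sample Landscape}

From now on $q=2$. To exclude all spurious minima of $f$ we need more than Theorem \ref{thm:pop}, because sampling can turn a degenerate saddle into a minimum.

\begin{definition}
A profile is \emph{smooth} if it extends to an even $C^2$ function on $\R$ with bounded second derivative, and its weight $w(\rho)=\varphi'(\rho)/\rho$, with $w(0)=\varphi''(0)$, satisfies $\liminf_{\rho\to\infty}w(\rho)>0$. It has a \emph{regular well} at $\rho_*>0$ if $w<0$ on $[0,\rho_*)$, $w>0$ on $(\rho_*,\infty)$ and $\varphi''(\rho_*)>0$.
\end{definition}

For a smooth profile, $\vu\mapsto\varphi(\|\vu\|)$ is $C^2$. Its Hessian has the eigenvalue $\varphi''(\|\vu\|)$ along $\vu$ and $w(\|\vu\|)$ in the orthogonal directions. We fix a bound $L$ for these eigenvalues, valid also for the terms with $b_j=0$. The gradient of $f$ is
\begin{equation}\label{grad}
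\nabla f(Z)=SZ,\qquad S=\frac1m\sum_{j=1}^mw(\rho_j)\va_j\va_j^*,\qquad \rho_j=\frac{\|Z^*\va_j\|}{b_j}.
\end{equation}

\begin{lemma}\label{lem:strict}
Let $\varphi$ be smooth with a regular well at $\rho_*$, let $X\neq0$ and $p\ge r$. Then every second-order critical point of $F$ satisfies $ZZ^*=\rho_*^2XX^*$.
\end{lemma}

The next lemma allows multiplicative noise,
\begin{equation}\label{noise}
b_j=\eta_j\|X^*\va_j\|,
\end{equation}
where the gains $\eta_j\in(0,\infty)$ are i.i.d.\ and independent of the $\va_j$. No moment is assumed. The expectation of $f(Z)-f(0)$ is then the noiseless population loss of the \emph{averaged profile}
\[
\bar\varphi(\rho)=\E\big[\eta^2(\varphi(\rho/\eta)-\varphi(0))\big].
\]
Its weight is $\bar w(\rho)=\E w(\rho/\eta)$, and $\bar\varphi''(\rho)=\E\varphi''(\rho/\eta)$. Hence $\bar\varphi$ is smooth whenever $\varphi$ is.

\begin{lemma}\label{lem:loc}
Let $\varphi$ be smooth, let $\bar\varphi$ have a regular well at $\rho_*$, and let $p\ge r$ and $\delta>0$. There are $\gamma,R_0,C,c>0$, independent of $n$, such that for $m\ge Cn$ the following hold with probability at least $1-e^{-cm}$, for all $X$ with $\|X\|_\op=1$.
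\begin{enumerate}
\item[(a)] If $\|Z\|\ge R_0$, then $Df(Z)[Z]\ge\|Z\|$.
\item[(b)] If $\|\nabla f(Z)\|\le\gamma$ and $\nabla^2f(Z)\succeq-\gamma I$, then $\|ZZ^*-\rho_*^2XX^*\|\le\delta$.
\end{enumerate}
\end{lemma}

These lemmas give our main theorem.

\begin{theorem}[Classification]\label{thm:main}
Let $\varphi$ be a smooth profile with a local minimum at $1$, and suppose that $\varphi''\ne0$ wherever $\varphi'=0$. Let $p\ge r$ and $\kappa\ge1$. There are $C,c>0$, depending on $\varphi,p,\kappa$, such that for $m\ge Cn$, with probability at least $1-e^{-cm}$, the following are equivalent for every $X\in\mathcal X_\kappa$ with data $b_j=\|X^*\va_j\|$.
\begin{enumerate}
\item[(i)] The point $1$ is the only local minimizer of $\varphi$ on $[0,\infty)$.
\item[(ii)] Every local minimizer of $f$ satisfies $ZZ^*=XX^*$.
\item[(iii)] Every second-order critical point of $f$ satisfies $ZZ^*=XX^*$.
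\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Clearly (iii) implies (ii). If $\rho\ne1$ is a local minimizer of $\varphi$, then $Z=\rho[X,0]$ locally minimizes every term of $f$. So (ii) implies (i).

Assume (i). The critical points of $\varphi$ are isolated and alternate between maxima and minima. The origin is one of them, and $\varphi(\rho)\to\infty$. Hence the only ones in $[0,\infty)$ are a maximum at $0$ and the minimum at $1$, and $\varphi$ has a regular well at $1$.

Let $Z$ be second-order critical and put $H=ZZ^*-XX^*$. By Lemma \ref{lem:loc}, $\|H\|\le\delta$, where $\delta\le1$ will be chosen below. Suppose that $H\ne0$. We estimate $\tr(SH)$ from both sides.

A regular well satisfies $w(\rho)(\rho^2-1)\ge c_1\min\{(\rho^2-1)^2,1\}$ for some $c_1>0$. With $H_0=H/\|H\|$, this gives
\[
\tr(SH)\ge c_1\|H\|^2\cdot\frac1m\sum_{j=1}^m\min\Big\{\frac{(\va_j^*H_0\va_j)^2}{b_j^4},1\Big\}\,b_j^2 .
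\]
Write $H_0=W_1W_1^*-W_2W_2^*$, where $W_1,W_2$ are bounded and have $p$ columns each. For fixed $(X,H_0)$, the mean of the last average is bounded below by a positive constant, by compactness. Lemma \ref{lem:lln} therefore gives $\tr(SH)\ge c_2\|H\|^2$, with $c_2>0$ independent of $\delta$.

Let $P$ be the orthogonal projection onto $(\ran Z)^\perp$. Since $SZ=0$, we have $S=PSP$. Also $\|PX\|\le\kappa\|PXX^*\|=\kappa\|PH\|$. Thus
\[
\tr(SH)=-\tr(SPXX^*P)\le\kappa^2\|S\|_\op\|H\|^2 .
\]
Because $w(1)=0$, compactness shows that $\|\E S\|_\op\to0$ uniformly as $\|H\|\to0$. By Lemma \ref{lem:lln}, we have $\|S\|_\op<c_2/\kappa^2$ once $\delta$ is small and $C$ is large. The two estimates contradict each other, so $H=0$.
\end{IEEEproof}

\subsection{Noise and Gradient Descent Iteration}

Let $p=r$. We use the gradient step
\begin{equation}\label{gd}
Z\leftarrow Z-\nabla f(Z)/(2L)
\end{equation}
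and occasional steps of negative curvature. Fix constants $\gamma,\tau>0$, start at $Z=0$, and repeat the following.
\begin{enumerate}
\item If $\|\nabla f(Z)\|>\gamma$, apply \eqref{gd}.
\item Otherwise run $\mathcal O(\log n)$ power iterations with $2LI-\nabla^2f(Z)$ from a random start, obtaining a unit $\Delta$. If $D^2f(Z)[\Delta]\le-\gamma/2$, choose the sign of $\Delta$ so that $Df(Z)[\Delta]\le0$, and set $Z\leftarrow Z+\tau\Delta$.
\item If neither move is available, apply \eqref{gd} from then on.
\end{enumerate}

\begin{theorem}\label{thm:noise}
Assume \eqref{noise} and $p=r$. Let $\varphi$ be smooth and let $\bar\varphi$ have a regular well at $\rho_*$. There are $C,C',\gamma,\tau>0$, depending on $\varphi,r,\kappa$ and the law of $\eta$, such that for $m\ge Cn$ the following hold with probability at least $1-e^{-n}$, for all $X\in\mathcal X_\kappa$.
\begin{enumerate}
\item[(a)] The second-order critical points of $f$ form a single orbit $\{\hat ZO:O^*O=I\}$, and $\dist(\hat Z,\rho_*X)\le C'\sqrt{n/m}$. This distance is zero if $\eta\equiv1$.
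\item[(b)] With probability at least $1-1/n$ over its random starts, the method above reaches $\dist(Z,\hat Z)\le\varepsilon$ after $\mathcal O(\log n+\log(1/\varepsilon))$ gradients and Hessian--vector products.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $F$ be the population loss of $\bar\varphi$. Since $\bar w(\rho_*)=0$,
\[
D^2F(\rho_*X)[\Delta]=\frac{\bar\varphi''(\rho_*)}4\,\E\frac{(\va^*(X\Delta^*+\Delta X^*)\va)^2}{\|X^*\va\|^2}.
\]
On the real subspace $\mathcal L=\{\Delta:X^*\Delta\text{ is Hermitian}\}$, which contains $X$, we have
\[
\|X\Delta^*+\Delta X^*\|^2=2\|\Delta X^*\|^2+2\|X^*\Delta\|^2\ge2\|\Delta\|^2/\kappa^2 .
\]
By compactness and Lemma \ref{lem:lln}, there are $\sigma,\delta>0$ such that $f$ is $\sigma$-strongly convex on $\{Z\in\mathcal L:\|Z-\rho_*X\|\le\delta\}$.

At $Z=\rho_*X$ the weights in \eqref{grad} are $w(\rho_*/\eta_j)$. They are bounded, centered and independent of the $\va_j$. Bernstein's inequality and a net of the unit sphere give $\|\nabla f(\rho_*X)\|=\mathcal O(\sqrt{n/m})$ for all $X$, with probability at least $1-e^{-2n}$. The gradient is zero if $\eta\equiv1$. The minimizer $\hat Z$ of $f$ on the ball above therefore satisfies
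\[
\|\hat Z-\rho_*X\|\le2\|\nabla f(\rho_*X)\|/\sigma\le C'\sqrt{n/m}\le\delta/4 .
\]
The loss is invariant under $Z\mapsto ZO$, and an $O$ that minimizes $\|ZO-\rho_*X\|$ puts $ZO$ in $\mathcal L$. Hence on $\mathcal U=\{Z:\dist(Z,\rho_*X)\le\delta\}$,
\begin{equation}\label{PL}
\frac\sigma2\dist^2(Z,\hat Z)\le f(Z)-f(\hat Z)\le\frac1{2\sigma}\|\nabla f(Z)\|^2 .
\end{equation}
By Lemma \ref{lem:loc} and compactness, we can choose $\gamma<\min\{1,\sigma\delta/4\}$ so that $\|\nabla f(Z)\|\le\gamma$ and $\nabla^2f(Z)\succeq-\gamma I$ imply $Z\in\mathcal U$. With \eqref{PL} this proves (a).

For (b), Lemma \ref{lem:gauss} shows that $\nabla f$ is $2L$-Lipschitz, so step 1 lowers $f$ by at least $\gamma^2/(4L)$. Step 2 occurs only when $\|Z\|\le R_0$. On the ball of radius $R_0+1$, Lemma \ref{lem:lln} gives $\|\nabla^2f-\nabla^2F\|_\op\le\gamma/16$. Choose $\tau\le1$ so that $\nabla^2F$ varies there by at most $\gamma/8$ over distance $\tau$. The curvature along step 2 is then at most $-\gamma/4$, and $f$ drops by at least $\gamma\tau^2/8$. Since $f(0)-\min f\le LR_0^2$, only boundedly many steps of these two kinds occur.

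With probability at least $1-1/n$, all calls to the power method find the least Hessian eigenvalue within $\gamma/2$ \cite{KW}. Step 3 then starts in $\mathcal U$ with $f-f(\hat Z)\le\gamma^2/(2\sigma)$. By \eqref{PL}, any such point is within $\delta/4$ of the orbit of $\hat Z$, and the next step has length at most $\delta/4$. So the iterates stay in $\mathcal U$. There $f-f(\hat Z)$ contracts by the factor $1-\sigma/(2L)$ at each step.
\end{IEEEproof}

\begin{remark}
If the even extension of $\varphi$ is real analytic, as for PAF, plain gradient descent with a step below $1/(2L)$ converges to the orbit of $\hat Z$ from almost every starting point. Indeed, bounded descent sequences of analytic functions converge \cite{AMA}, and the starting points attracted to strict saddles form a null set \cite{Lee}.
\end{remark}

\section{Examples}

\subsection{Perturbed and Reweighted Amplitude Flows}

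The weights of PAF and RAF are
\[
w_{\rm PAF}(\rho)=2\Big(1-\sqrt{\frac{1+\alpha}{\rho^2+\alpha}}\Big),\qquad w_{\rm RAF}(\rho)=\frac{\rho-1}{\rho+\beta},\qquad\alpha,\beta>0 .
\]
Both profiles are smooth and have a regular well at $1$, so Theorem \ref{thm:main} applies. Both weights have a positive derivative on $(0,\infty)$. Hence for every law of the gains, $\bar w$ crosses zero once, with positive derivative, and Theorem \ref{thm:noise} applies too.

Without noise, monotonicity is irrelevant. Let $\omega$ be any $C^1$ function that lies between two positive constants and has $\rho\,\omega'(\rho)$ bounded. Then the weight $\omega\,w_{\rm PAF}$ also gives a benign landscape.

Theorem \ref{thm:pop}(a) covers the losses $\big|\|Z^*\va\|^k-b^k\big|^l$ for all $k,l>0$. These include the amplitude loss, the intensity loss and the $\ell_1$ intensity loss, at the exact rank. The truncated weight of \cite{TAF} vanishes on an interval and is not covered by Theorems \ref{thm:pop}--\ref{thm:noise}.

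\subsection{A Loss That Is Not Scale Invariant}\label{sec:counter}

Let $\HH=\R$, $n\ge2$ and $\|\vx\|=1$, and consider
\[
\ell(u,b)=\mathbf 1_{\{b\le1\}}(b-|u|)_+^2+\mathbf 1_{\{b>1\}}(|u|-b)_+^2+\varepsilon(|u|-b)^2 .
\]
For $\varepsilon>0$ this is strictly convex in $|u|$, with its minimum at $b$. Yet for small $\varepsilon$ the population loss has spurious local minima.

To see this, let $t=\vx^\top\vz$ and $s=\|\vz-t\vx\|$. The population loss is $V(t,s)=\E\ell(tv+s\xi,|v|)$, with $v,\xi$ independent standard Gaussians. It is even in $t$ and smooth for $s>0$. Take $\varepsilon=0$. Then $V(0,s)$ has positive second derivative, decreases near $0$ and tends to infinity. Let $s_0>0$ be its minimizer. By the heat equation,
\[
\partial_t^2V(0,s_0)=\E[v^2h(v)],\qquad h(v)=s_0^{-1}\partial_s\E_\xi\,\ell(s\xi,|v|)\big|_{s=s_0}.
\]
We have $\E h=0$, while $h<0$ for $0<|v|\le1$ and $h>0$ for $|v|>1$. Hence $\partial_t^2V(0,s_0)=\E[(v^2-1)h]>0$. The mixed derivative vanishes by symmetry. So $(0,s_0)$ is a nondegenerate local minimum of $V$, and it persists for small $\varepsilon>0$.

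\subsection{ReLU Networks}

A ReLU network without biases, with a fully connected first layer $Z$, computes $\va\mapsto h(Z^\top\va)$. Here $h$ is continuous, piecewise linear with finitely many pieces, and positively homogeneous of degree one. With Gaussian inputs such networks can have spurious local minima \cite{SS}, and critical points outside the span of the target were studied in \cite{Tian}. The minimum principle shows that irrelevant directions play no part in any local minimum.

\begin{corollary}\label{cor:relu}
Let $\HH=\R$, let $h$ be as above, let $X\neq0$, and let $g$ be continuous and positively homogeneous of degree one. Let $Z$ be a local minimizer of
\[
\E\big(h(Z^\top\va)-g(X^\top\va)\big)^2+\lambda\|Z\|^2,\qquad\lambda\ge0 .
\]
Then $h(Z^\top\va)$ is a function of $X^\top\va$ alone. If $\lambda>0$, then $\ran Z\subseteq\ran X$. The same holds at every local minimizer over all layers.
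\end{corollary}
\begin{IEEEproof}
Since $\|Z\|^2=\E\|Z^\top\va\|^2$, the objective is scale invariant with $q=2$. The case $\lambda>0$ follows from Theorem \ref{thm:min}.

Let $\lambda=0$, and let $\ve$ be a unit vector with $X^\top\ve=0$. As $U$ is constant,
\[
0=\lim_{s\to\infty}U(0,s)/s^2=\big(h(\vbe)^2+h(-\vbe)^2\big)/2 .
\]
So $h$ vanishes on $\R\vbe$. Since $h$ is Lipschitz, the function $\psi$ in \eqref{psi} is bounded. By \eqref{back} and Lemma \ref{lem:radon}, $\psi(\vth,t)+\psi(-\vth,-t)$ is constant in $t$ for almost every $\vth$. It is the sum of the squares of two piecewise affine functions of $t$. Taking second derivatives shows that all their slopes vanish. By continuity and homogeneity, $h(Z^\top\va)$ does not depend on $\ve^\top\va$. This holds for every such $\ve$.

Finally, a local minimizer over all layers is also a local minimizer in $Z$.
\end{IEEEproof}

\section{Proof of Main Lemmas in Section \ref{sec:main}}\label{sec:proofs}

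\subsection{Proof of Lemma \ref{lem:pde}}
\begin{IEEEproof}
Since $X\ne0$ and $X^*\ve=0$, we have $n\ge2$ and $N>q$. In \eqref{polar}, the density of $R$ is proportional to $R^{d(n-1)-1}e^{-dR^2/2}$, and that of $\xi$ to $e^{-d|\xi|^2/2}$. After weighting by $R^q$, the density of $\zeta=\xi/R$ is proportional to
\[
\int_0^\infty R^{N+d-1}e^{-dR^2(1+|\zeta|^2)/2}\,dR=\text{const}\cdot(1+|\zeta|^2)^{-(N+d)/2}.
\]
Therefore
\begin{equation}\label{poisson}
U(\vc,s)=\text{const}\cdot\int\!\!\int_{\HH}\psi(\vth,t)\,K(t-\vc^*\vth,s)\,dt\,d\vth,\qquad K(t,s)=\frac{s^N}{(s^2+|t|^2)^{(N+d)/2}} .
\end{equation}
We have $|\psi(\vth,t)|\le C(1+|t|)^q$. The kernel and its derivatives are $\mathcal O(|t|^{-N-d})$ at infinity, locally uniformly in $s>0$. So we may differentiate under the integral.

Put $k=(N+d)/2$ and $J=s^2+|t|^2$. The Laplacian in the $d+1$ variables $(t,s)$ sends $J^{-k}$ to $2k(N+1)J^{-k-1}$. Hence
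\begin{align*}
(\Delta_t+\partial_s^2)K&=N(N-1)s^{N-2}J^{-k}-4kNs^NJ^{-k-1}+2k(N+1)s^NJ^{-k-1}\\
&=(N-1)\big(Ns^{N-2}J^{-k}-2ks^NJ^{-k-1}\big)=\frac{N-1}{s}\,\partial_sK .
\end{align*}
Because $\|\vth\|=1$, the real coordinates of $\vc^*\vth$ are orthonormal linear functions of $\vc$. Thus $\Delta_{\vc}$ acts on the kernel in \eqref{poisson} as $\Delta_t$, which proves \eqref{pde}. Solutions of an elliptic equation with analytic coefficients are analytic \cite[Theorem 7.5.1]{Hor}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:strict}}
\begin{IEEEproof}
The loss depends on $X$ only through $XX^*$, so we may assume that $X$ has full column rank $r\le p$. By dominated convergence $F$ is $C^2$. Let $Z$ be second-order critical, and suppose that $H=ZZ^*-\rho_*^2XX^*\ne0$. Put $\rho=\|Z^*\va\|/\|X^*\va\|$. A nonzero quadratic form vanishes with probability zero, so
\begin{equation}\label{sign}
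w(\rho)\,\va^*H\va=\|X^*\va\|^2\,w(\rho)(\rho^2-\rho_*^2)>0\quad\text{almost surely.}
\end{equation}
Define a symmetric bilinear form on Hermitian matrices by
\[
T(B,B')=\E\big[w(\rho)\,(\va^*B\va)(\va^*B'\va)\big].
\]
By \eqref{sign},
\begin{equation}\label{pos}
T(Q,H)>0\quad\text{for every nonzero }Q\succeq0 .
\end{equation}
We will contradict \eqref{sign} or \eqref{pos}.

\emph{Step 1: null directions of the Hessian.} Let $\ve$ be a unit vector with $X^*\ve=0$, and put $\vbe=Z^*\ve$. Criticality gives $\partial_sU(0,1)=0$. By \eqref{pde} the Hessian of $U$ at $(0,1)$ has trace zero. It is positive semidefinite, so it vanishes. In the complex case $F(Z+(\zeta-1)\ve\vbe^*)=U(0,|\zeta|)$ for $\zeta\ne0$, so the curvature along $i\ve\vbe^*$ vanishes as well. A direction of zero curvature lies in the kernel of a positive semidefinite form. Hence
\begin{equation}\label{ker}
\vy\vbe^*\in\ker\nabla^2F(Z)\qquad\text{for every }\vy\in\HH^n .
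\end{equation}

\emph{Step 2: orthogonality relations.} Consider the real vector spaces
\[
\mathcal T=\{Z\Delta^*+\Delta Z^*:\Delta\in\HH^{n\times p}\},\qquad\mathcal N=\{B=B^*:X^*BX=0\}.
\]
We claim that
\begin{equation}\label{orth}
T(B',I)=0\quad\text{and}\quad T(B',B)=0\qquad(B'\in\mathcal T,\ B\in\mathcal N).
\end{equation}
Let $B'=Z\Delta^*+\Delta Z^*$ and $h(\va)=\frac12w(\rho)\,\va^*B'\va$. Then $\E h=DF(Z)[\Delta]=0$. The function $h$ is homogeneous of degree two, and $\|\va\|$ is independent of $\va/\|\va\|$. So $\E[h\|\va\|^2]$ is a multiple of $\E h$, which gives the first relation.

The space $\mathcal N$ is spanned by the matrices $B=\ve\vy^*+\vy\ve^*$ with $\ve$ as in Step 1. Put $G_t=I+t\ve\vy^*$. Since $X^*G_t=X^*$,
\[
\E h(G_t\va)=DF(Z+t\vy\vbe^*)[\Delta+t\vy\ve^*\Delta].
\]
By \eqref{ker} and criticality, the right side has derivative zero at $t=0$. The vector $G_t\va$ is Gaussian with covariance $I+tB+\mathcal O(t^2)$. Differentiating its density shows that the left side has derivative
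\[
\frac d2\,\E\big[h(\va)(\va^*B\va-\tr B)\big]=\frac d4\,T(B',B).
\]
This proves \eqref{orth}.

\emph{Step 3: three cases.} Suppose first that $Z\vu=0$ for a unit vector $\vu$. This is the familiar rank-deficient case \cite{JBAS}. For any $\vy$, the direction $\vy\vu^*$ moves $Z^*\va$ orthogonally to itself, so
\[
0\le D^2F(Z)[\vy\vu^*]=\E\big[w(\rho)|\vy^*\va|^2\big].
\]
Summing over the columns $\vy$ of $X$ gives $\E[w(\rho)\|X^*\va\|^2]\ge0$. Also $\E[w(\rho)\|Z^*\va\|^2]=DF(Z)[Z]=0$. Hence $\E[w(\rho)\,\va^*H\va]\le0$, contrary to \eqref{sign}.

Suppose next that $\ran Z$ contains a vector $\vz\ne0$ with $X^*\vz=0$. For every $\vy$, the matrix $B_\vy=\vz\vy^*+\vy\vz^*$ lies in $\mathcal T\cap\mathcal N$, so $T(B_\vy,B_\vy)=0$. The product $4|\vz^*\va|^2|\vy^*\va|^2$ equals $(\va^*B_\vy\va)^2$ in the real case, and $(\va^*B_\vy\va)^2+(\va^*B_{i\vy}\va)^2$ in the complex case. Thus $T(\vz\vz^*,\vy\vy^*)=0$ for all $\vy$. It follows that $T(\vz\vz^*,H)=0$, contrary to \eqref{pos}.

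In the remaining case the $r\times p$ matrix $X^*Z$ is injective. Since $p\ge r$, it is invertible. For Hermitian $B$ put
\[
\tilde B=Z(X^*Z)^{-1}X^*BX(Z^*X)^{-1}Z^* .
\]
Then $\tilde B\in\mathcal T$ and $B-\tilde B\in\mathcal N$. The matrix $\tilde I$ is nonzero and positive semidefinite. Three applications of \eqref{orth} give
\[
T(\tilde I,H)=T(\tilde I,\tilde H)=T(I,\tilde H)=0,
\]
again contrary to \eqref{pos}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:loc}}
\begin{IEEEproof}
Choose $c_0,\rho_0>0$ with $w\ge c_0$ on $[\rho_0,\infty)$. Apply Lemma \ref{lem:gauss} with $\varepsilon=c_0/(4(L+c_0))$, obtaining $\nu$. Choose $M$ with $\mathbb P(\eta>M)\le\nu/4$, and let $J$ be the set of indices with $\eta_j>M$ or $b_j=0$. Almost surely any $n$ of the $\va_j$ are linearly independent, so fewer than $n$ indices have $b_j=0$. Hence $|J|\le\nu m$ with probability at least $1-e^{-cm}$.

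If $j\notin J$ and $\rho_j<\rho_0$, then $\|Z^*\va_j\|\le\rho_0M\|X^*\va_j\|$. Therefore
\[
Df(Z)[Z]=\frac1m\sum_jw(\rho_j)\|Z^*\va_j\|^2\ge\frac{c_0}2\|Z\|^2-(L+c_0)\big(\varepsilon\|Z\|^2+2r\rho_0^2M^2\big).
\]
This gives (a) for large $R_0$.

Let $F$ be the population loss of $\bar\varphi$. Its gradient and Hessian are jointly continuous in $(X,Z)$ for $X\neq0$. By Lemma \ref{lem:strict} and compactness, there is $\gamma\in(0,1)$ with the following property. If $\|X\|_\op=1$, $\|Z\|\le R_0$ and $\|ZZ^*-\rho_*^2XX^*\|\ge\delta$, then
\[
\|\nabla F(Z)\|>2\gamma\quad\text{or}\quad\lambda_{\min}(\nabla^2F(Z))<-2\gamma .
\]
Both $Df(Z)[\Delta]$ and $D^2f(Z)[\Delta]$ are averages of quadratic forms in $(Z^*\va_j,\Delta^*\va_j)$. Their coefficients are bounded, and continuous where $X^*\va_j\ne0$. By Lemma \ref{lem:lln} they are within $\gamma$ of their means for all unit $\Delta$. Together with (a), this proves (b).
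\end{IEEEproof}

\appendices
\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:gauss}
For every $\varepsilon>0$ there are $\nu,C,c>0$ such that for $m\ge Cn$, with probability at least $1-e^{-cm}$,
\[
\frac12I\preceq\frac1m\sum_{j=1}^m\va_j\va_j^*\preceq2I,\qquad\max_{|J|\le\nu m}\Big\|\frac1m\sum_{j\in J}\va_j\va_j^*\Big\|_\op\le\varepsilon .
\]
\end{lemma}
\begin{IEEEproof}
The first bound is the standard estimate for the singular values of a Gaussian matrix \cite{Ver}. By the same reference, a $k\times n$ Gaussian matrix has norm at most $C_1(\sqrt k+\sqrt n+t)$, except with probability $2e^{-t^2}$. Take $k=\lfloor\nu m\rfloor$ and $t^2=2\nu m\log(e/\nu)$. A union bound over at most $(e/\nu)^{\nu m}$ sets gives the second bound for small $\nu$.
\end{IEEEproof}

\begin{lemma}\label{lem:lln}
Fix $r,k\ge1$, $R_0,\varepsilon>0$ and the law of $\eta$. Let $G(\vv,\vu,\eta)$ be a bounded Borel function on $\HH^r\times\HH^k\times(0,\infty)$, continuous where $\vv\ne0$, whose values are real quadratic forms on $\HH^k$. There are $C,c>0$ such that for $m\ge Cn$, with probability at least $1-e^{-cm}$, the average
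\[
\frac1m\sum_{j=1}^mG(X^*\va_j,W^*\va_j,\eta_j)[V^*\va_j]
\]
is within $\varepsilon$ of its mean for all $X\in\HH^{n\times r}$ with $\|X\|_\op=1$ and all $W,V\in\HH^{n\times k}$ with $\|W\|,\|V\|\le R_0$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $G$ is Lipschitz. For fixed $(X,W,V)$ the terms are independent with bounded subexponential norm. Bernstein's inequality \cite{Ver} and a union bound give accuracy $\varepsilon/2$ on a $\tau$-net of the parameter set, which has $e^{\mathcal O_\tau(n)}$ points.

Now move $(X,W)$ by at most $\tau$. On the event of Lemma \ref{lem:gauss}, at most $2\tau m$ of the arguments $(X^*\va_j,W^*\va_j)$ move by more than $\sqrt\tau$. The second bound of that lemma makes their contribution at most $\varepsilon/4$ when $\tau$ is small. The other terms change the average by $\mathcal O(\sqrt\tau)$. Moving $V$ by $\tau$ changes it by $\mathcal O(\tau)$. By H\"older's inequality the mean also changes by $\mathcal O(\tau)$. A small $\tau$ proves the Lipschitz case.

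In general, choose a Lipschitz cutoff $0\le\chi\le1$ with compact support in $\{\vv\ne0,\ \eta>0\}$. Since $\|X\|_\op=1$, the norm $\|X^*\va\|$ dominates the modulus of a standard Gaussian. We can therefore make $\E[(1-\chi)\|V^*\va\|^2]$ as small as we wish, uniformly in the parameters. The function $\chi G$ is a uniform limit of bounded Lipschitz functions. The remainder is at most a constant times $(1-\chi)\|V^*\va\|^2$, to which the Lipschitz case applies.
\end{IEEEproof}

The last lemma is a form of the Fourier slice theorem.

\begin{lemma}\label{lem:radon}
Let $\mathbb S$ be the unit sphere of $\HH^k$, and let $\psi:\mathbb S\times\HH\to\R$ be bounded, Borel and continuous in its second argument. Suppose that $\psi(\omega\vth,\omega t)=\psi(\vth,t)$ for all scalars $|\omega|=1$, and that $\int_{\mathbb S}\psi(\vth,\vc^*\vth)\,d\vth$ does not depend on $\vc\in\HH^k$. Then $\psi(\vth,\cdot)$ is constant for almost every $\vth$.
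\end{lemma}
\begin{IEEEproof}
Take $g\in C^\infty(\mathbb S)$ and $\chi\in C_c^\infty(\HH\setminus\{0\})$. Let $d\omega$ be the uniform probability measure on the unit scalars. Define a Schwartz function $h$ on $\HH^k$ by
\[
\hat h(\vy)=\int h(\vc)e^{-i\Re(\vc^*\vy)}d\vc=\int g(\omega\vy/\|\vy\|)\,\chi(\omega\|\vy\|)\,d\omega .
\]
Its integral is zero. Let $h_{\vth}$ be the density of the image of $h(\vc)\,d\vc$ under $\vc\mapsto\vc^*\vth$. Then
\[
\hat h_{\vth}(\zeta)=\hat h(\bar\zeta\vth)=\int g(\omega\vth)\chi(\omega\zeta)\,d\omega,
\qquad\text{so}\qquad h_{\vth}(t)=\int g(\omega\vth)\check\chi(\omega t)\,d\omega,
\]
where $\check\chi$ is the inverse Fourier transform of $\chi$. Integrating the hypothesis against $h$ and using the invariance of $\psi$, we obtain
\[
0=\int_{\mathbb S}\int_\HH\psi(\vth,t)h_{\vth}(t)\,dt\,d\vth=\int_{\mathbb S}g(\vth)\int_\HH\psi(\vth,t)\check\chi(t)\,dt\,d\vth .
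\]
As $g$ is arbitrary, the last inner integral vanishes for almost every $\vth$. Let $\chi$ run through a countable dense family. For almost every $\vth$, the Fourier transform of $\psi(\vth,\cdot)$ is then supported at the origin. So $\psi(\vth,\cdot)$ is a polynomial, and being bounded it is constant.
\end{IEEEproof}

\end{document}
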